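# Optimal Spectral Norm Error for Nonconvex Robust Tensor Regression under Gaussian and Independent-Entry Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song, Liu, Lian and Zhao bound the Frobenius and nuclear norm errors of local stationary points in low tubal rank regression with nonconvex losses and penalties. For a $d\times d\times d_3$ coefficient of rank $r$ and penalty level $\lambda$, their hypotheses allow a spectral norm error of order $\lambda\sqrt{rd_3}$. We reduce this to the minimax order $\lambda$, using $n\gtrsim rd_3(d+\log d_3)$ observations. The bound concerns the stationary point in a ball around the truth, which is shown to be unique. It requires that the curvature of the risk exceed the concavity of the penalty, and that the inverse design covariance be bounded on the spectral norm. For the squared, Huber and correntropy losses, with noise independent of the design, it holds for Gaussian designs. When $d_3$ is bounded, it also holds for designs with independent bounded entries, such as random signs. For two logistic losses it holds under Gaussian designs, up to a scalar multiple of the truth. If the design is also isotropic, no Fourier slice has its rank overestimated. For least squares with bounded $d_3$, arbitrary independent sub-Gaussian entries cost a polylogarithmic factor in $n$. The proof uses two couplings in place of rotation invariance.

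## 1 Introduction

Images, videos and multichannel recordings enter regression models as tensors. The tensor singular value decomposition [8] describes such a coefficient through its Fourier slices, and low tubal rank means that all slices have low rank. Song et al. [14] estimate the coefficient with a possibly nonconvex robust loss and a concave penalty on the singular values. Their main statistical result (Theorem 5 there) gives

$$\|\widehat B-B^0\|_F\lesssim\lambda\sqrt r,\qquad \|\widehat B-B^0\|_*\lesssim\lambda r \tag{1}$$

for stationary points near the truth $B^0$.

These norms aggregate the errors of $rd_3$ singular directions, so (1) allows the whole error to lie in one direction of one slice. It therefore does not determine the rank of a slice, nor show that a component just above the noise level is found. Both questions call for a bound in the tensor spectral norm. Even for matrix least squares, the classical bound of this kind needs a sample size quadratic in the rank [19]. The recent techniques that avoid this loss rely on the rotation invariance of Gaussian designs.

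### 1.1 Contributions

(i) For general sub-Gaussian designs, we obtain (1) with the average rank in place of the tubal rank, and show that the local stationary point is unique (Theorem 1). The penalty level need exceed the norm of the score only by a fixed factor greater than one, where [14] requires four.

(ii) Our main result (Theorem 2) linearizes the estimating equation in spectral norm, at a sample size linear in the rank. It covers Gaussian designs for all $d_3$, and designs with independent entries for bounded $d_3$. Under the covariance condition stated above, it gives spectral error $O(\lambda)$, a gain of $\sqrt{rd_3}$ over (1). For isotropic designs it gives rank recovery in each slice and implies both bounds in (1), up to a scalar multiple of $B^0$ in single-index models.

(iii) The rate is minimax optimal, and it cannot be deduced from the hypotheses of [14, Theorem 5] (Proposition 1).

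### 1.2 Related works

*1) Nonconvex regularizers.* Bounds of type (1) go back to Loh and Wainwright [10], whose basic inequality we adapt. Gui and Gu [6] prove rank recovery for matrices when $\lambda$ and the signal exceed the noise level by a factor $\sqrt r$. Under restricted isometry, McRae [12] bounds the rank of the matrix Lasso by $1.1r$, and we borrow his counting argument. Sharp isometry thresholds for Frobenius recovery appear in [13, 20].

*2) Spectral norm bounds.* The closest result is due to Xia [19]. For the matrix Lasso with i.i.d. sub-Gaussian entries, he proves a nearly optimal spectral bound when $n\gtrsim d(r^2\vee r\log d\log n)$, and asks whether $r^2$ is needed. It is not: $rd$ observations suffice for bounded entries, and $rd\log^9n$ suffice in general (Corollaries 1 and 2).

*3) Decoupling.* Stöger and Zhu [15] and Wu et al. [18] reach linear rank dependence for iterative least squares algorithms by removing one direction from a Gaussian design. Agterberg and Vidal [1] compare Gaussian matrix sensing with denoising. Related ideas serve to debias the sparse Lasso under Gaussian designs [2, 7]. We use instead the transport inequalities of Marton [11] and Talagrand [17], with a one-observation perturbation in the spirit of El Karoui [4]. We know of no earlier optimal spectral bound for these estimators, at a sample size linear in the rank, with discrete designs or robust losses.

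### 1.3 Organization and notation

Section 2 gives the assumptions, Section 3 the results and examples, and Section 4 the limitations. All proofs are in the appendix.

Tensors lie in $\mathbb R^{d\times d\times d_3}$ with $d\ge2$. Let $A_{[k]}$ be the $k$-th frontal slice after the unnormalized Fourier transform along the third mode, and let $\sigma_{jk}(A)$ be its singular values. Define

$$\|A\|=\max_{j,k}\sigma_{jk}(A),\qquad \|A\|_*=\frac1{d_3}\sum_{j,k}\sigma_{jk}(A),\qquad \bar r(A)=\frac1{d_3}\sum_k\operatorname{rank}A_{[k]}.$$

The two norms are dual for the entrywise inner product. Also $\|A\|_*\le\sqrt{\bar r(A)}\,\|A\|_F$ and $\|A\|\le\sqrt{d_3}\,\|A\|_F$. We fix $r\in[1/d_3,d]$ with $\bar r(B^0)\le r$; the tubal rank of a nonzero $B^0$ is one choice. Put

$$p=d^2d_3,\qquad q=d+\log d_3,\qquad \kappa=\sqrt{d_3q/n},\qquad \eta=\kappa\sqrt r .$$

Note that $p\le e^q$. A number $K\ge2$ is fixed throughout. The constants $c,C>0$ depend only on $K$ unless stated otherwise.

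## 2 Model and assumptions

### 2.1 Model

Given i.i.d. observations $(X_i,y_i)$, we study the objective

$$L_n(B)+\rho(B),\qquad L_n(B)=\frac1n\sum_{i=1}^n\ell(\langle X_i,B\rangle,y_i),\qquad \rho(B)=\frac1{d_3}\sum_{j,k}\rho(\sigma_{jk}(B)).$$

A point $B$ is stationary if $-L_n'(B)\in\partial\rho(B)$. We write

$$G=L_n'(B^0),\qquad \mathscr B=\{B:\|B-B^0\|_F\le\beta\}.$$

### 2.2 Assumption on nonconvex regularizer

**Assumption 1.** The function $\rho$ is continuous and nondecreasing on $[0,\infty)$, differentiable on $(0,\infty)$, and $\rho(0)=0$. Moreover $\rho'\le\rho'(0+)=\lambda$, and $\rho(t)+\mu t^2/2$ is convex for some $\mu\ge0$.

This covers the tubal nuclear norm and all six penalties of [14]. Our $\lambda$ corresponds to $\lambda C_{\rho_\lambda'}$ there.

### 2.3 Assumptions on empirical risk and design

Define the random function $\psi(t)=\partial_1\ell(\langle X,B^0\rangle+t,y)$, with right derivative $\dot\psi$. Let $\psi_i$ be its copy for observation $i$. Set

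$$a=\mathbb E\dot\psi(0),\qquad \Sigma=\mathbb E[X\otimes X],\qquad \mathbf H=\mathbb E[\dot\psi(0)X\otimes X].$$

**Assumption 2.** The design is centered, and $\|\langle X,E\rangle\|_{\psi_2}\le K\|E\|_F$ for all $E$. The function $\psi$ is continuous and piecewise $C^1$, with $|\dot\psi|\le K$ and $t(\psi(t)-\psi(0))\ge-b|t|$ for a constant $b\ge0$. Finally, $\Lambda_{\min}(\mathbf H)\ge\mu+1/K$.

One can take $b=0$ for convex losses, and $b=2\sup|\psi|$ in general. The assumption forces the eigenvalues of $\Sigma$ into $[c,C]$. We measure the smoothness of the loss by

$$\omega_h=\sup_{|t|\le h}|\dot\psi(t)-\dot\psi(0)|,\qquad \varpi(x)=\inf_{h>0}\{\mathbb E\omega_h+x/h\}.$$

For the squared loss $\varpi\equiv0$. If $\dot\psi$ is almost surely continuous at $0$, then $\varpi(0+)=0$.

**Assumption 3.** Write $\lambda=\nu\kappa$. For a sufficiently small $c_0=c_0(K)$,

$$\max(b,\beta)\le c_0\nu,\qquad \varpi(\beta)\le c_0,\qquad \lambda\sqrt r\le c_0\beta .$$

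For constant $\nu$, the last condition reads $n\gtrsim rd_3q/\beta^2$. This is the condition of [14] when $\log d_3\lesssim d$.

Call the model *additive* if $\ell(t,y)=l(y-t)$ and $y=\langle X,B^0\rangle+\varepsilon$, with $\varepsilon$ independent of $X$. The spectral bound needs one more assumption.

**Assumption 4.** One of the following holds.

- **(G1)** $X$ is Gaussian and the model is additive.
- **(G2)** $X$ is Gaussian, $B^0\neq0$, and $y$ depends on $X$ only through $\langle X,B^0\rangle$.
- **(I)** The model is additive, $d_3\le K$, and $X=\mathsf AZ$. The entries of $Z$ are independent and centered, with variance one and $\psi_2$-norm at most $K$. The linear map $\mathsf A$ satisfies $\|M\|/K\le\|\mathsf AM\|\le K\|M\|$ for all $M$.

**Remark 1.** Let $\Gamma=\sup_M\|\Sigma^{-1}M\|/\|M\|$. It equals $1$ for isotropic designs. It is bounded when $\mathsf AZ=P*Z*Q$ is a t-product with factors $P,Q$ that are bounded and have bounded inverses.

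## 3 General statistical properties and specific examples

### 3.1 General results

We first identify the estimator.

**Theorem 1.** Under Assumptions 1–3, the following holds with probability at least $1-Ce^{-q}$. If $\|G\|\le(1-1/K)\lambda$, then $\mathscr B$ contains exactly one stationary point $\widehat B$. With $D=\widehat B-B^0$,

$$\|D\|_F\le C\lambda\sqrt r,\qquad \|D\|_*\le C\lambda r,\qquad \langle L_n'(\widehat B)-G,D\rangle\le C\lambda^2r,\qquad \bar r(\widehat B)\le Cr .$$

For a convex loss and the tubal nuclear norm, $\widehat B$ is thus the unique global minimizer.

Write $\boldsymbol\psi=(\psi_i(0))_{i\le n}$. Let $\mathcal E$ be the event that

$$\|G\|\le(1-1/K)\lambda\quad\text{and}\quad\|\boldsymbol\psi\|_2\le K\nu\sqrt n .$$

In case (I), fix $T\ge1$ and require in $\mathcal E$ also that $\|\boldsymbol\psi\|_4\le K\nu n^{1/2}q^{-1/4}$ and that all entries of $Z_1,\dots,Z_n$ lie in $[-T,T]$. In the Gaussian cases set $T=1$.

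**Theorem 2 (main result).** Let Assumptions 1–4 hold. There is $c_1=c_1(K)>0$ with the following property. Suppose that

$$0<\gamma\le c_1/T,\qquad \eta+\varpi(\lambda\sqrt r)\le\gamma^9 .$$

Then, with probability at least $1-Ce^{-q}-2(p/\gamma)^8\,\mathbb P(\mathcal E^c)$, the conclusions of Theorem 1 hold and

$$L_n'(\widehat B)=G+a\Sigma(\widehat B-\alpha B^0)+R,\qquad \|R\|\le CT\gamma\lambda<\lambda/K. \tag{2}$$

Here $a\ge c$. The scalar $\alpha$ equals $1$ in cases (G1) and (I), and satisfies $|\alpha-1|\,\|B^0\|_F\le C\lambda\sqrt r$ in case (G2). Consequently,

$$\|\widehat B-\alpha B^0\|\le\frac{2\Gamma\lambda}{a}. \tag{3}$$

If moreover $\Sigma$ is the identity, then for every slice $k$,

$$\#\{j:\sigma_{jk}(\alpha B^0)>2\lambda/a\}\le\operatorname{rank}\widehat B_{[k]}\le\operatorname{rank}B^0_{[k]}. \tag{4}$$

**Remark 2.** For an isotropic design, (3) and (4) give

$$\Big(\frac1{d_3}\sum_{j,k}\sigma_{jk}(\widehat B-\alpha B^0)^s\Big)^{1/s}\le\frac{2\lambda}{a}(2r)^{1/s}\qquad\text{for all }s>0.$$

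The cases $s=2$ and $s=1$ are the bounds in (1). The upper bound in (4) needs no condition on the signal. All slice ranks are exact once the nonzero singular values of $\alpha B^0$ exceed $2\lambda/a$.

**Proposition 1.**

(a) Let $X$ have i.i.d. $N(0,1)$ entries, and let $\varepsilon\sim N(0,\sigma^2)$ be independent of $X$. For every estimator there is a $B^0$ of tubal rank one at which the spectral error is at least $\sigma\kappa/24$ with probability at least $1/2$.

(b) For integers $2\le r\le d$, there are a $B^0$ of tubal rank $r$ and a quadratic $L_n$ with $G=0$ and Hessian eigenvalues in $[2/3,2]$, such that the minimizer of $L_n+\lambda\|\cdot\|_*$ satisfies $\|\widehat B-B^0\|\ge\lambda\sqrt{rd_3/8}$.

### 3.2 Linear, Huber and correntropy regression

Consider the following pairs of loss and noise law.

1. The squared loss with sub-Gaussian noise. Here $a=1$.
2. The Huber loss with fixed threshold $\upsilon$, and any noise law with $\mathbb P(|\varepsilon|=\upsilon)=0$. Here $a=\mathbb P(|\varepsilon|<\upsilon)$.
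3. The correntropy loss $l(x)=\sigma^2(1-e^{-x^2/\sigma^2})$ with fixed $\sigma$, and any noise law. Here $a=\mathbb E\,l''(\varepsilon)$.

The curvature condition in Assumption 2 becomes $a\Lambda_{\min}(\Sigma)\ge\mu+1/K$. In cases 2 and 3 the noise needs no moments.

**Corollary 1.** Let Assumptions 1 and 2 hold for one of these pairs. Assume (G1), or (I) with entries of $Z$ bounded by $K$. There are constants $\nu,\beta,C$, depending only on $K$ and the pair, such that the following holds. If $\lambda=\nu\kappa$ and $n\ge Crd_3q$, then the conclusions of Theorem 2 hold with probability at least $1-C/p$. In particular,

$$\|\widehat B-B^0\|\le C\Gamma\sqrt{d_3(d+\log d_3)/n}.$$

**Corollary 2.** For pair 1, Corollary 1 holds under (I) without boundedness of the entries, provided $n\ge Crd\log^9n$. The probability is then at least $1-C(\log n)^4/p$.

### 3.3 Logistic and robust logistic regression

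Let $\mathbb P(y=1\mid X)=g(\langle X,B^0\rangle)$ with $g(t)=1/(1+e^{-t})$. Take either the negative log likelihood or the minimum distance loss $(y-g(t))^2$.

**Corollary 3.** Under Assumptions 1, 2 and (G2), there are $\nu,\beta,C$, depending only on $K$, such that the following holds. If $\lambda=\nu\kappa$ and $n\ge Crd_3q$, then the conclusions of Theorem 2 hold with probability at least $1-C/p$. If also $r=\bar r(B^0)$ and the nonzero singular values of $B^0$ have ratios at most $K$, then $\|\widehat B-B^0\|\le C\Gamma\kappa$.

**Remark 3.** The scalar $\alpha$ leaves room for the inflation of logistic estimates described by Sur and Candès [16].

## 4 Discussion

For the designs of Assumption 4 with bounded $\Gamma$, the error in (1) is spread evenly over the singular directions, up to the scalar $\alpha$. Theorem 2 assumes more about the design than [14], and Proposition 1(b) shows that some further assumption is necessary.

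Several restrictions remain. As in [14], the statements are local when the objective is nonconvex. We do not treat non-Gaussian designs with growing $d_3$, or non-Gaussian dependence beyond case (I). We have not tried to optimize the logarithmic factor in Corollary 2.

## Appendix A. Preliminaries

Write $\mathbb XE=(\langle X_i,E\rangle)_{i\le n}$, and let $\odot$ denote the entrywise product.

**Subgradients.** Apply the results of Lewis [9] on convex unitarily invariant functions to each slice. They show that $\rho+\frac\mu2\|\cdot\|_F^2$ is convex. They also show that $\Xi\in\partial\rho(B)$ exactly when, for all $k$,

$$\Xi_{[k]}=U_k\rho'(S_k)V_k^{\mathsf H}+N_k,\qquad U_k^{\mathsf H}N_k=0,\quad N_kV_k=0,\quad\|N_k\|_{\rm op}\le\lambda,$$

where $U_kS_kV_k^{\mathsf H}$ is the compact SVD of $B_{[k]}$. Hence, for $\Xi\in\partial\rho(B)$, $\Xi'\in\partial\rho(B')$ and $t>0$,

$$\|\Xi\|\le\lambda,\qquad\langle\Xi-\Xi',B-B'\rangle\ge-\mu\|B-B'\|_F^2,\qquad\mu t+\rho'(t)\ge\lambda. \tag{5}$$

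**A net.** Let $x,x'$ range over a $1/4$-net of the unit sphere of $\mathbb C^d$, and define tensors $W$ by $\langle M,W\rangle=\pm\operatorname{Re}(x^{\mathsf H}M_{[k]}x')$. This gives a set $\mathcal N$ of at most $e^{10q}$ tensors with

$$\|W\|_*\le1,\qquad \|W\|_F\le\sqrt{d_3},\qquad\bar r(W)\le2/d_3,\qquad\|M\|\le2\max_{W\in\mathcal N}\langle M,W\rangle .$$

In particular, a standard Gaussian tensor has expected spectral norm at most $C\kappa\sqrt n$.

**Uniform bounds.** For $t,t'\in\mathbb R^n$, the *slopes* $\xi_i$ are the averages of $\dot\psi_i$ between $t_i$ and $t_i'$. They satisfy $\psi_i(t_i)-\psi_i(t_i')=\xi_i(t_i-t_i')$, $|\xi_i|\le K$, and

$$|\xi_i-\dot\psi_i(0)|\le\omega_{h,i}+2K(|t_i|+|t_i'|)/h. \tag{6}$$

Define the cone $\mathscr C_\delta=\{E:\kappa\|E\|_*\le\delta\|E\|_F\}$.

**Lemma 1.** Let $0<\delta<1$ and $x>0$ satisfy $\varpi(x)\le\delta^2$. There is a deterministic $h$ such that the following hold with probability at least $1-Ce^{-c\delta^4n}$.

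(a) $\|\mathbb XE\|_2\le C_0\sqrt n(\|E\|_F+\kappa\|E\|_*)$ for all $E$, where $C_0=C_0(K)$.

(b) $\sum_{i\in J}\langle X_i,E\rangle^2\le C\sqrt\delta\,n\|E\|_F^2$ for all $E\in\mathscr C_\delta$ and $|J|\le\lceil\delta n\rceil$.

(c) $n^{-1}\sum_i\omega_{h,i}+x/h\le3\delta^2$.

(d) For all $L\ge1$, all slopes of vectors with $\|t\|_2,\|t'\|_2\le Lx\sqrt n$, and all $E\in\mathscr C_\delta$,

$$\big|n^{-1}\langle\xi\odot\mathbb XE,\mathbb XE\rangle-\langle E,\mathbf HE\rangle\big|\le CL\sqrt\delta\,\|E\|_F^2 .$$

*Proof.* We may assume $\delta^4n\ge1$. We use [3, Theorem 5.5], combined with the majorizing measure theorem, in the following form. Let $Y_1,\dots,Y_k$ be i.i.d. with $\|\langle Y,E\rangle\|_{\psi_2}\le C\|E\|_F$. Let $\mathscr T$ be a symmetric subset of the Frobenius unit ball with Gaussian width $w$. For $u\ge1$, with probability at least $1-2e^{-u}$,

$$\sup_{E\in\mathscr T}\Big|\sum_{i\le k}\big(\langle Y_i,E\rangle^2-\mathbb E\langle Y,E\rangle^2\big)\Big|\le C\big((w+\sqrt u)^2+(w+\sqrt u)\sqrt k\big).$$

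For (a), take $\mathscr T=\{\|E\|_F+\kappa\|E\|_*\le1\}$, so that $w\le C\sqrt n$, and $u=n$.

The unit vectors of $\mathscr C_\delta$ have width at most $C\delta\sqrt n$. For (b), take $k=\lceil\delta n\rceil$ and $u=C\delta\log(e/\delta)n$, with a union bound over $J$.

For (c), choose $h$ with $\mathbb E\omega_h+x/h\le2\delta^2$ and apply Hoeffding's inequality.

For (d), take $Y_i=\sqrt{\dot\psi_i(0)_\pm}\,X_i$ and $u=\delta^2n$. This proves the claim, with error $C\delta$, when $\xi_i$ is replaced by $\dot\psi_i(0)$. By (6) and (c), at most $CL\delta n$ indices have $|\xi_i-\dot\psi_i(0)|>\delta$. Bound their contribution by (b), and that of the other indices by (a). ∎

## Appendix B. Proof of Theorem 1

Work on the event of Lemma 1 with $x=\beta$ and $\delta=\delta_0$. Choose $\delta_0=\delta_0(K)$ so small that (d), with $L=2C_0$, gives

$$n^{-1}\langle\xi\odot\mathbb XE,\mathbb XE\rangle\ge\big(\mu+\tfrac1{2K}\big)\|E\|_F^2\qquad(E\in\mathscr C_{\delta_0}). \tag{7}$$

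Then choose $c_0$ small in terms of $K$ and $\delta_0$. Assumption 3 gives $\eta\le c_0^2$, so the event has probability at least $1-Ce^{-q}$.

**Error bounds and existence.** Let $\widehat B=B^0+D\in\mathscr B$ satisfy

$$L_n'(\widehat B)+\Xi+\theta D=0,\qquad\Xi\in\partial\rho(\widehat B),\quad\theta\ge0 .$$

This includes the stationary points in $\mathscr B$ and the minimizers of the objective over $\mathscr B$.

Let $D_\perp$ be obtained by projecting each slice of $D$, on both sides, away from the singular subspaces of $B^0$. Then $\|D_\perp\|_*\ge\|D\|_*-\sqrt{2r}\|D\|_F$. Choose $\Xi^0\in\partial\rho(B^0)$ with $N_k$ equal to $\lambda$ times the matrix sign of $(D_\perp)_{[k]}$. Then

$$\langle\Xi^0,D\rangle\ge\lambda\|D_\perp\|_*-\lambda\sqrt r\|D\|_F\ge\lambda\|D\|_*-3\lambda\sqrt r\|D\|_F .$$

Put $\mathrm{PE}=\langle L_n'(\widehat B)-G,D\rangle$. By (5) and the bound on $\|G\|$,

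$$\mathrm{PE}+\frac\lambda K\|D\|_*\le\mu\|D\|_F^2+3\lambda\sqrt r\|D\|_F. \tag{8}$$

Assumption 2 and Lemma 1(a) give $\mathrm{PE}\ge-bC_0(\|D\|_F+\kappa\|D\|_*)$. Insert this in (8) and divide by $\nu$:

$$(1/K-c_0C_0)\,\kappa\|D\|_*\le(\mu c_0+3\eta+c_0C_0)\|D\|_F .$$

Thus $D\in\mathscr C_{\delta_0}$ and $\|\mathbb XD\|_2\le2C_0\beta\sqrt n$. Now (7) gives $\mathrm{PE}\ge(\mu+\frac1{2K})\|D\|_F^2$, and (8) yields

$$\|D\|_F\le6K\lambda\sqrt r,\qquad\|D\|_*\le3K\sqrt r\|D\|_F,\qquad\mathrm{PE}\le C\lambda^2r .$$

Since $6K\lambda\sqrt r<\beta$, a minimizer over $\mathscr B$ is interior, and hence stationary.

**Rank.** Let $\widehat B\in\mathscr B$ be stationary, and put $M=\mu D-(L_n'(\widehat B)-G)$. Then $\mu\widehat B+\Xi=\mu B^0-G+M$. By (5), slice $k$ of the left side has at least $\operatorname{rank}\widehat B_{[k]}$ singular values that are at least $\lambda$. By Weyl's inequality, $M_{[k]}$ has at least $\operatorname{rank}\widehat B_{[k]}-\operatorname{rank}B^0_{[k]}$ singular values that are at least $\lambda/K$.

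Form $W$ by replacing the singular values of $M$ that are at least $\lambda/K$ by one, and the others by zero. Let $N=\bar r(W)=\|W\|_*=\|W\|_F^2$. Lemma 1(a) gives

$$N\lambda/K\le\langle M,W\rangle\le C\|D\|_F(\sqrt N+\kappa N)\le C\lambda(\sqrt{rN}+\eta N).$$

Hence $N\le Cr$, and $\bar r(\widehat B)\le r+N\le Cr$.

**Stability and uniqueness.** Fix the functions $\psi_i$. Let $\mathbb X,\mathbb X'$ be two designs satisfying the above conditions, with stationary points $B^0+D$ and $B^0+D'$ in $\mathscr B$. Put

$$\Delta=\mathbb X-\mathbb X',\qquad E=D-D',\qquad t=\mathbb XD,\qquad s_i=\psi_i(t_i),$$

and define $t',s'$ likewise. Then $s-s'=\xi\odot(\mathbb XE+\Delta D')$. Stationarity gives

$$\mathbb X^*(s-s')+\Delta^*s'=-n(\Xi-\Xi').$$

The rank bound places $E$ in $\mathscr C_{\delta_0}$. Pair the last identity with $E$, and use (5) and (7):

$$\frac n{2K}\|E\|_F^2\le|\langle\xi\odot\mathbb XE,\Delta D'\rangle|+|\langle\Delta E,s'\rangle|. \tag{9}$$

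Taking $\Delta=0$ proves uniqueness. ∎

## Appendix C. Two couplings

A Lipschitz function of independent discrete variables need not have dimension-free concentration. The next lemma isolates the extra term, which is small in our application. Part (b) uses Marton's coupling [11].

**Lemma 2.** Let $P$ be a product law on $\mathbb R^N$, and let $P(A)\ge e^{-u}$. There is a coupling of $z\sim P(\cdot\mid A)$ and $z'\sim P$ with the following property. Let $\mathsf L=\mathsf L(z')$ be any matrix with columns $\mathsf L_k$ and operator norm at most a constant $\Lambda$.

(a) If $P$ is standard Gaussian, then $\mathbb E\|\mathsf L(z-z')\|_2^2\le2u\Lambda^2$.

(b) If $P$ is supported in $[-T,T]^N$, then

$$\mathbb E\|\mathsf L(z-z')\|_2^2\le CT^2\Big(u\Lambda^2+\big(u\,\mathbb E\textstyle\sum_k\|\mathsf L_k\|_2^4\big)^{1/2}\Big).$$

*Proof.* The relative entropy of $P(\cdot\mid A)$ is at most $u$. Part (a) follows from Talagrand's inequality [17], which bounds the squared quadratic transport distance to the Gaussian law by twice the relative entropy.

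For (b), draw $z'$ first, and then $z_1,z_2,\dots$ in order. Let $f_k$ be the density, with respect to the marginal $P_k$, of the $k$-th coordinate under $P(\cdot\mid A)$ given $z_{<k}$. With probability $\theta_k=(1-f_k(z_k'))_+$, draw $z_k$ from the law proportional to $(f_k-1)_+P_k$. Otherwise set $z_k=z_k'$.

Since $z_k'$ is independent of $z_{<k}$, the vector $z$ has the required law. The inequality $(1-f)_+^2\le2(f\log f-f+1)$ and the chain rule for entropy give $\mathbb E\sum_k\theta_k^2\le2u$.

Given $(z',z_{<k})$, the difference $z_k-z_k'$ has mean at most $2T\theta_k$ in absolute value and variance at most $4T^2\theta_k$. The conditional means contribute at most $CT^2u\Lambda^2$. The remainders are martingale differences in a filtration that contains $z'$, so they contribute at most $CT^2\,\mathbb E\sum_k\|\mathsf L_k\|_2^2\theta_k$. Cauchy–Schwarz finishes the proof. ∎

The second coupling replaces Gaussian integration by parts.

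**Lemma 3.** Let $P$ be a product of centered laws with variance one and $\psi_2$-norm at most $C$. Fix a unit vector $v$ and a vector $y$. Let $Q_v$ have density

$$\varphi_v(z)=\tfrac13\big[1+(1+\langle v,z\rangle)^2\big]$$

with respect to $P$. There is a coupling of $z\sim Q_v$ and $z'\sim P$ such that

$$\mathbb E\|z-z'\|_2^2\le C\|v\|_1,\qquad \mathbb E\langle z-z',y\rangle^2\le C\Big(\langle v,y\rangle^2+\sum_j|v_j|y_j^2\Big).$$

*Proof.* Order the coordinates so that all tail sums $\Theta_j=\sum_{k\ge j}v_ky_k$ satisfy

$$|\Theta_j|\le\Theta:=|\langle v,y\rangle|+\max_k|v_ky_k|.$$

To do so, build the order from the end, adding a term of sign opposite to the current sum whenever one remains.

Put $S_j=1+\sum_{k\le j}v_kz_k$ and $V_j=1+\sum_{k>j}v_k^2$. Under $Q_v$, the first $j$ coordinates have density $(S_j^2+V_j)/3$. The conditional density of coordinate $j$ is therefore

$$f_j(x)=1+\frac{2S_{j-1}v_jx+v_j^2(x^2-1)}{S_{j-1}^2+V_{j-1}},\qquad |f_j(x)-1|\le C|v_j|(1+x^2).$$

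Couple $f_jP_j$ and $P_j$ maximally, one coordinate after another. Given the past, $z_j-z_j'$ has second moment at most $2\int x^2|f_j-1|\,dP_j\le C|v_j|$. This proves the first bound.

The conditional mean of $z_j-z_j'$ is $v_j\chi_{j-1}+O(v_j^2)$, where $\chi_j=2S_j/(S_j^2+V_j)$. The martingale part of $\langle z-z',y\rangle$ and the $O(v_j^2)$ terms each have second moment at most $C\sum_j|v_j|y_j^2$. Summation by parts writes what remains as

$$\sum_jv_jy_j\chi_{j-1}=\Theta_1\chi_0+\sum_j\Theta_{j+1}(\chi_j-\chi_{j-1}).$$

The function $2S/(S^2+V)$ has bounded first and second derivatives on $V\ge1$. By Taylor's formula, $\chi_j-\chi_{j-1}$ has conditional mean $O(v_j^2)$ and conditional second moment $O(v_j^2)$. The last display thus has second moment at most $C\Theta^2$. Finally, $\max_k|v_ky_k|^2\le\sum_j|v_j|y_j^2$. ∎

The second term of this bound is controlled by the spectral norm. For tensors $V$ and $Y$, summing over entries,

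$$\sum_j|V_j|\,Y_j^2\le\|V\|_*\|Y\|^2. \tag{10}$$

Indeed, $\|Y\|$ is the operator norm of the block circulant matrix of $Y$, so it bounds the Euclidean norm of each row and column of that matrix. The block circulant matrix of $\operatorname{sign}(V)\odot Y\odot Y$ therefore has absolute row and column sums at most $\|Y\|^2$. Its operator norm is at most $\|Y\|^2$, and (10) follows by duality.

## Appendix D. Proof of Theorem 2

We test the remainder in (2) against one direction at a time. Lemma 3 bounds its mean, and Lemma 2 bounds its fluctuation.

### Step 0. Set-up

Replace $B^0$, $\psi(t)$ and $\rho(t)$ by $B^0/\nu$, $\psi(\nu t)/\nu$ and $\rho(\nu t)/\nu^2$. We may thus assume $\nu=1$, so that $\lambda=\kappa$ and $\lambda\sqrt r=\eta$. In the Gaussian cases write $X=\mathsf AZ$, with $\mathsf A=\Sigma^{1/2}$ and $Z$ standard Gaussian.

Let $\mathcal F$ be generated by the $\varepsilon_i$ in the additive cases, and by the pairs $(\langle X_i,B^0\rangle,y_i)$ in case (G2). Given $\mathcal F$, the functions $\psi_i$ are fixed and the *free coordinates* of the $Z_i$ are independent. These are all the entries in the additive cases. In case (G2) they are the coordinates in an orthonormal basis of $(\mathsf A^*B^0)^\perp$.

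**Test directions.** Let $\mathscr W$ be the nuclear norm unit ball, intersected in case (G2) with the hyperplane $\langle W,\Sigma B^0\rangle=0$. Put $|M|=\sup_{W\in\mathscr W}\langle M,W\rangle$. This is $\|M\|$ in the additive cases. In case (G2) it is $\min_\theta\|M-\theta\Sigma B^0\|$, by duality.

The polytope $\operatorname{conv}\mathcal N$ contains the nuclear ball of radius $1/2$. Each vertex of a hyperplane section of it lies on a segment between two points of $\mathcal N$. So there is a set $\mathcal N'\subset\mathscr W$ of size at most $e^{20q}$ with

$$|M|\le2\max_{W\in\mathcal N'}\langle M,W\rangle,$$

whose members satisfy $\bar r(W)\le4r$ and $\|W\|_F\le\sqrt{d_3}$.

For $W\in\mathscr W$, the vector $\mathsf A^*W$ involves only free coordinates. Independence then gives $\mathbf HW=a\Sigma W$. In particular $a\ge c$, and $a>\mu$ if $\Sigma$ is the identity.

**The good event.** Let $\Omega$ be the intersection of $\mathcal E$ with the events of Lemma 1 for $(\delta,x)=(\delta_0,\beta)$ and $(\gamma^4,\eta)$. Since $n\ge q\gamma^{-18}$,

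$$\mathbb P(\Omega^c)\le\mathbb P(\mathcal E^c)+Ce^{-cq/\gamma^2}.$$

By the inequalities of Markov and Hoeffding, outside an event of probability $(p/\gamma)^8\mathbb P(\mathcal E^c)+Ce^{-q}$ we have

$$\pi:=\mathbb P(\Omega^c\mid\mathcal F)\le(\gamma/p)^8,\qquad\Big|\frac1n\sum_i\dot\psi_i(0)-a\Big|\le\gamma. \tag{11}$$

Fix such a realization of $\mathcal F$. From now on, probabilities and expectations are conditional on it, and $P$ is the law of the free coordinates. Since $\pi<1$, Lemma 1(c) and the bounds on $\boldsymbol\psi$ in $\mathcal E$ hold.

On $\Omega$, put $D=\widehat B-B^0$, $t=\mathbb XD$, $s_i=\psi_i(t_i)$ and $u=s-\boldsymbol\psi$. Off $\Omega$, set all four to zero. Then

$$\|D\|_F\le C\eta,\qquad\|t\|_2+\|u\|_2\le C\eta\sqrt n,\qquad\|s\|_2\le C\sqrt n. \tag{12}$$

Define

$$R_0=n^{-1}\mathbb X^*u-a\Sigma D,\qquad m=(\mathbb E|\Sigma D|^2)^{1/2}.$$

Fix a nonzero $W\in\mathcal N'$, and let $v=\mathsf A^*W$ and $f=\langle R_0,W\rangle$. Then $\|v\|_2\le C\sqrt{d_3}$ and $|f|\le C\eta\sqrt{d_3}\le C\lambda\sqrt p$.

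### Step 1. Changing one observation

On $\Omega$, Lemma 1(b) gives $|\langle X_i,E\rangle|\le C\gamma\sqrt n\|E\|_F$ whenever $\bar r(E)\le Cr$. Suppose two designs in $\Omega$ differ only in observation $i$, and let $\Delta_i=X_i-X_i'$. Then (9) gives

$$\|D-D'\|_F\le\frac{C\gamma}{\sqrt n}|\langle\Delta_i,D'\rangle|+\frac Cn|s_i'|\,\|\Delta_i\|_F, \tag{13}$$

$$\|D-D'\|_F\le\frac{C\gamma}{\sqrt n}\big(|t_i|+|t_i'|+|\psi_i(0)|\big). \tag{14}$$

For (14), use $|\langle\Delta_i,E\rangle|\le C\gamma\sqrt n\|E\|_F$ and $\langle\Delta_i,D'\rangle=t_i-t_i'-\langle X_i,E\rangle$, with $E=D-D'$. The resulting term $C\gamma^2\|E\|_F$ is absorbed by the left side.

In case (I) we also need a fourth moment. Obtain $\mathbb X'$ from $\mathbb X\sim P$ by redrawing $X_i$ independently. If both designs lie in $\Omega$, then (14) gives

$$|t_i|\le|\langle X_i,D'\rangle|+C\gamma^2\big(|t_i|+|t_i'|+|\psi_i(0)|\big).$$

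Otherwise $|t_i|\le C\|X_i\|_F$, and this case contributes at most $Cp^2\sqrt\pi\le C$ to $\mathbb Et_i^4$. Now $X_i$ is independent of $D'$, and $t_i'$ has the law of $t_i$. Absorbing terms again gives $\mathbb Et_i^4\le C(1+\psi_i(0)^4)$. Hence, in case (I),

$$\mathbb E\|s\|_4^4\le Cn^2/q. \tag{15}$$

### Step 2. The mean

We prove that

$$|\mathbb Ef|\le C\gamma(\lambda+m). \tag{16}$$

Fix $i$ and let $\hat v=v/\|v\|_2$. Draw a design $\mathbb X^\circ\sim P$, with error $D^\circ$, and let $y$ be the free part of $\mathsf A^*D^\circ$. Given $\mathbb X^\circ$, draw $(z,z')$ from Lemma 3 for $\pm\hat v$ and $y$. Obtain $\mathbb X$ and $\mathbb X'$ by replacing the free coordinates of observation $i$ by $z$ and $z'$.

Then $\mathbb X'\sim P$. The design $\mathbb X$ has density $\varphi_{\pm\hat v}(z)$, which is bounded in $L^3(P)$. Since $\varphi_{\hat v}-\varphi_{-\hat v}=\frac43\langle\hat v,z\rangle$,

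$$\mathbb E_P[u_i\langle\hat v,Z_i\rangle]-\dot\psi_i(0)\,\mathbb E\langle\hat v,y\rangle=\frac34\sum_\pm\pm\,\mathbb E\big[u_i-u_i'-\dot\psi_i(0)\langle\Delta_i,D^\circ\rangle\big]. \tag{17}$$

Lemma 3 gives

$$\|v\|_2^2\,\mathbb E\langle\Delta_i,D^\circ\rangle^2\le Cm^2,\qquad\|v\|_2^2\,\mathbb E\|\Delta_i\|_F^2\le Cd_3q. \tag{18}$$

To check this, note that $|\langle v,y\rangle|=|\langle W,\Sigma D^\circ\rangle|\le|\Sigma D^\circ|$. In the Gaussian cases, apply the lemma in a basis containing $\hat v$. In case (I), use (10) together with

$$\|v\|_2\le C,\qquad\|v\|_*\le K,\qquad\|y\|=\|\mathsf A^{-1}\Sigma D^\circ\|\le K|\Sigma D^\circ|,\qquad\|\hat v\|_1\le\sqrt p\le Cq .$$

Let $\mathcal G_i$ be the event that all three designs lie in $\Omega$, so that $\mathbb P(\mathcal G_i^c)\le C\sqrt\pi$. Put $\Lambda_i=|t_i'|+|t_i^\circ|+|\psi_i(0)|$. By (12), $n^{-1}\sum_i\mathbb E\Lambda_i^2\le C$. On $\mathcal G_i$,

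$$t_i-t_i'=\langle\Delta_i,D^\circ\rangle+\langle\Delta_i,D'-D^\circ\rangle+\langle X_i,D-D'\rangle .$$

Apply (14) to $D'-D^\circ$ and (13) to $D-D'$. Since $u_i-u_i'=\xi_i(t_i-t_i')$, the bracket in (17) is bounded on $\mathcal G_i$, in absolute value, by

$$\big(|\xi_i-\dot\psi_i(0)|+C\gamma\big)|\langle\Delta_i,D^\circ\rangle|+C\gamma n^{-1/2}\Lambda_i\|\Delta_i\|_F. \tag{19}$$

Cauchy–Schwarz with the density gives $\mathbb E|t_i|+\mathbb E|t_i'|\le C(\mathbb E_Pt_i^2)^{1/2}$. By (6), (12) and Lemma 1(c),

$$\frac1n\sum_i\mathbb E|\xi_i-\dot\psi_i(0)|^2\le C\gamma^8 .$$

Multiply (19) by $\|v\|_2$, take expectations and average over $i$. By (18), the result is at most $C\gamma(m+\lambda)$.

On $\mathcal G_i^c$, Hölder's inequality gives

$$\mathbb E\big[(|u_i|+|u_i'|)\mathbf 1_{\mathcal G_i^c}\big]\le C(\mathbb E_Pt_i^2)^{1/2}\pi^{1/8}.$$

After the same multiplication and averaging, this is at most $C\sqrt{d_3}\,\eta\gamma/p\le C\gamma\lambda$. The linear term in (17) contributes at most $Cm\pi^{1/4}$ on $\mathcal G_i^c$.

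Finally, $\mathbb E\langle v,y\rangle=\mathbb E\langle W,\Sigma D\rangle$ has absolute value at most $m$. By (11), replacing $n^{-1}\sum_i\dot\psi_i(0)$ by $a$ costs at most $\gamma m$. This proves (16).

### Step 3. The fluctuation

Let $\mathbb X,\mathbb X'$ be any two designs in $\Omega$, and put $E=D-D'$. Since $\mathbf HW=a\Sigma W$,

$$n(f-f')=\big[\langle\xi\odot\mathbb XE,\mathbb XW\rangle-n\langle E,\mathbf HW\rangle\big]+\langle\xi\odot\Delta D',\mathbb XW\rangle+\langle u',\Delta W\rangle .$$

All linear combinations of $E$ and $W$ have average rank at most $Cr$, so they lie in $\mathscr C_{\gamma^4}$. By Lemma 1(d) and polarization, the bracket has absolute value at most $Cn\gamma^2\|E\|_F\|W\|_F$. Bounding $\|E\|_F$ by (9), we get

$$|f-f'|\le C\sqrt{d_3}\Big(\frac{\|\Delta D'\|_2}{\sqrt n}+\gamma^2\frac{\|\Delta^*s'\|_F}{n}\Big)+\frac{|\langle u',\Delta W\rangle|}{n}. \tag{20}$$

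Let $A\subset\Omega$ satisfy $P(A)\ge e^{-25q}$, and apply Lemma 2 to the free coordinates. In case (I), first condition $P$ on all entries lying in $[-T,T]$. This preserves the product structure, at most doubles nonnegative expectations, and changes $\mathbb Ef$ by at most $C\pi\lambda\sqrt p$.

Each of the three terms in (20) is the norm of a linear function of the coupling difference, with coefficients determined by $\mathbb X'$. By (12), the operator norms of these functions are at most $C\eta$, $C\sqrt n$ and $C\eta\sqrt{nd_3}$. In case (I), the expected sums of fourth powers of their column norms are at most

$$n\,\mathbb E\|\mathsf A^*D'\|_4^4\le Cn\eta^2m^2,\qquad Cp\,\mathbb E\|s'\|_4^4\le Cn^2q,\qquad Cn^2\eta^4 .$$

Here $\|\cdot\|_4$ is entrywise. The first bound holds because no entry of a tensor exceeds its spectral norm. The second uses (15) and $p\le Kq^2$. Lemma 2 now gives

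$$\mathbb E\|\Delta D'\|_2^2\le CT^2\big(q\eta^2+\mathbf 1_{\rm(I)}\sqrt{qn}\,\eta m\big),$$

$$\mathbb E\|\Delta^*s'\|_F^2\le CT^2qn,\qquad\mathbb E\langle u',\Delta W\rangle^2\le CT^2qnd_3\eta^2 .$$

Insert these in (20), using $\sqrt\eta\le\gamma$. The event $\mathbb X'\notin\Omega$ contributes at most $C\pi\lambda\sqrt p$. We obtain

$$|\mathbb E[f\mid A]-\mathbb Ef|\le C_2T\gamma(\lambda+m),\qquad C_2=C_2(K).$$

Neither of the events $\Omega\cap\{\pm(f-\mathbb Ef)>C_2T\gamma(\lambda+m)\}$ can serve as $A$. Each therefore has probability less than $e^{-25q}$.

### Step 4. Conclusion

Combine Steps 2 and 3 with a union bound over $\mathcal N'$. Outside an event of probability $2e^{-5q}$,

$$|R_0|\le CT\gamma(\lambda+m). \tag{21}$$

On $\Omega$ we have $n^{-1}\mathbb X^*u=L_n'(\widehat B)-G$, whose spectral norm is at most $2\lambda$. Hence $a|\Sigma D|\le2\lambda+|R_0|$. Also $|\Sigma D|^2\le Cd_3\eta^2\le Ce^q\lambda^2$ everywhere. Therefore

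$$m^2\le C\lambda^2+CT^2\gamma^2(\lambda+m)^2 .$$

For small $c_1$ this gives $m\le C\lambda$, and (21) becomes $|R_0|\le CT\gamma\lambda<\lambda/K$. Adding the exceptional events of Step 0 gives the stated probability.

In the additive cases, take $R=R_0$ and $\alpha=1$. In case (G2), take $R=R_0-\theta\Sigma B^0$ for the minimizing $\theta$, and $\alpha=1-\theta/a$. This proves (2). Pairing (2) with $B^0$ gives

$$a|\alpha-1|\langle B^0,\Sigma B^0\rangle\le2\lambda\|B^0\|_*+C\|D\|_F\|B^0\|_F\le C\lambda\sqrt r\|B^0\|_F,$$

which is the bound on $\alpha$. Since $\|L_n'(\widehat B)\|\le\lambda$ and $\|G+R\|<\lambda$, (2) implies (3).

If $\Sigma$ is the identity, (2) reads

$$a\widehat B+\Xi=a\alpha B^0-(G+R),\qquad\Xi\in\partial\rho(\widehat B).$$

By (5) and $a>\mu$, slice $k$ of the left side has at least $\operatorname{rank}\widehat B_{[k]}$ singular values that are at least $\lambda$. By Weyl's inequality, slice $k$ of the right side has at most $\operatorname{rank}B^0_{[k]}$ of them. This is the upper bound in (4). The lower bound follows from (3) and Weyl's inequality. ∎

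## Appendix E. Remaining proofs

**Corollaries 1–3.** In every example $b$ is a finite constant. Also $\varpi(x)\to0$ as $x\to0$, uniformly in the dimensions. For regression this holds because the law of $\psi$ is fixed. For the logistic losses it holds because $\dot\psi$ is uniformly Lipschitz.

For all losses but the squared one, $\psi(0)$ is bounded, so $\|\boldsymbol\psi\|_2\le C\sqrt n$ and $\|\boldsymbol\psi\|_4\le Cn^{1/4}$. For sub-Gaussian noise, these two bounds fail with probability at most $e^{-n}$ and $Cn^{-18}$, by the inequalities of Bernstein and Rosenthal. The second is needed only in case (I), where $p\le Kn^2$.

In the additive cases, condition on noise satisfying the first bound. In the logistic cases, use that $\psi(0)$ is bounded and $\mathbb E[\psi(0)\mid X]=0$. Either way, $\langle G,W\rangle$ has $\psi_2$-norm at most $C\sqrt{d_3/n}$ for $W\in\mathcal N$. Thus $\|G\|\le C\kappa$ outside an event of probability $e^{-9q}$.

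Choose $\nu$ large, then $\beta$ small, and then $n/(rd_3q)$ large. In case (I) take $T=K$. All hypotheses of Theorem 2 then hold with constant $\gamma$, and $\mathbb P(\mathcal E^c)\le Cp^{-9}$. This proves Corollaries 1 and 3. The last claim of Corollary 3 follows from $\sqrt r\|B^0\|\le K\|B^0\|_F$.

For Corollary 2, take $T=C\sqrt{\log n}$, so that some entry exceeds $T$ in absolute value with probability at most $n^{-18}$. Take $\gamma=c_1/T$. Since $\varpi\equiv0$, the condition of Theorem 2 follows from $n\ge Crd\log^9n$. ∎

**Proposition 1(a).** By a volume argument, the shell $\{x\in\mathbb R^d:1/4\le\|x\|_2\le1\}$ contains a $1/4$-separated set of at least $4^d-1$ points. For each such $x$ and each $k\le\lfloor d_3/2\rfloor+1$, let slice $k$ and its conjugate slice equal $(\sigma\kappa/3)\,xe_1^{\mathsf T}$, and let the other slices vanish.

This gives at least $e^q$ real tensors of tubal rank one, at mutual spectral distance at least $\sigma\kappa/12$. Each has Kullback–Leibler divergence $n\|B\|_F^2/(2\sigma^2)\le q/9$ from the model with $B=0$. By Fano's inequality, every test errs with probability at least $1-1/9-(\log2)/q>1/2$ under some member of the family. ∎

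**Proposition 1(b).** Let $J$ have all Fourier slices equal to $\operatorname{diag}(I_r,0)$, and put $E=J/\sqrt r$. Let $W$ have first Fourier slice $\sqrt{d_3/2}\,\operatorname{diag}(1,-1,0,\dots,0)$ and all others zero. Then $E$ and $W$ are orthonormal. Define

$$\mathbf H^{-1}=I+\tfrac12(E\otimes W+W\otimes E),\qquad L_n(B)=\tfrac12\langle B-B^0,\mathbf H(B-B^0)\rangle,\qquad B^0=MJ .$$

Put $D=-\lambda\mathbf H^{-1}J=-\lambda(J+\sqrt r\,W/2)$, and choose the scalar $M>\|D\|$. Every slice of $B^0+D$ is diagonal, with positive entries in the first $r$ positions and zeros elsewhere. So $J$ is a subgradient of the nuclear norm at $B^0+D$, and this point is the minimizer. Its error is $\|D\|=\lambda(1+\sqrt{rd_3/8})$. ∎
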